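# BRANCH-FREE ALGORITHMS FOR MINIMUM COST NETWORK FLOW AND OTHER CONTINUOUS PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that comparisons can be eliminated from an algorithm over the real numbers, at polynomial cost, when the computed quantity depends continuously on the data. Suppose that a continuous function on a closed set, and membership in that set, can be computed by a program of $T$ arithmetic operations, square roots, and sign tests, with no irrational constants. We construct a fixed sequence of polynomially many operations, each continuous everywhere, that computes the function exactly. The operations are addition, subtraction, multiplication, square root, and parallel sum, counted at unit cost. The result applies, for example, to the optimal flows of networks with strictly convex quadratic costs. For the linear minimum cost flow problem we prove more. On any given graph, the optimal cost, as a function of all feasible real costs, flow bounds, and supplies, is computed by a polynomially long fixed sequence of additions, subtractions, multiplications, and maxima.

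## 1. INTRODUCTION

Consider a directed graph with a set $\mathcal N$ of $N$ nodes and a set $\mathcal A$ of $A$ arcs, where parallel arcs are allowed. The linear minimum cost flow problem is

$$\text{minimize}\quad \sum_{(i,j)\in\mathcal A}a_{ij}x_{ij} \tag{LNF}$$

subject to $b_{ij}\le x_{ij}\le c_{ij}$ for all arcs, and $g_i=0$ for all nodes, where

$$g_i=s_i-\sum_{\{j\mid (i,j)\in\mathcal A\}}x_{ij}+\sum_{\{j\mid (j,i)\in\mathcal A\}}x_{ji}$$

is the surplus of node $i$. We regard the graph as fixed, and the data $a,b,c,s$ as real variables.

The generic auction algorithm of Bertsekas and Castañon [BeC91] solves this problem with two kinds of steps. A price rise takes a minimum of sums of prices and costs. A push changes a flow, and it is governed by tests: whether a surplus is positive, and whether an arc is unblocked. The first calculation is continuous in its arguments. The second is not, since an arbitrarily small change of the data can send the flow elsewhere and alter the rest of the computation.

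The optimal cost, however, is continuous in the data. For the shortest path problem, the Bellman–Ford recursion obtains it by a sequence of additions and minimizations that is fixed before the data are known. We ask whether the tests can also be dispensed with for (LNF), and for nonlinear flow problems.

The question has content only if every allowed operation is continuous. For instance, division with the convention $0/0=0$ must be excluded, since $u/|u|$ is a sign test in disguise. With continuous operations, a program cannot compute the outcome of any nontrivial test. It must reach the exact answer without these outcomes, for degenerate as well as generic data.

Earlier polynomial constructions for optimization problems concern piecewise linear functions, and use sums, differences, and maxima. Such programs are essentially ReLU neural networks. They were found for minimum spanning trees by Fomin, Grigoriev, and Koshevoy [FGK16], and for maximum flows by Hertrich and Sering [HeS24]. Hertrich and Loho [HeL24] asked whether all efficiently computable piecewise linear functions have small networks. Recently, [Vir26] derived polynomial programs from efficient linear optimization over fixed polytopes, including the assignment and matching polytopes.

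These results do not cover (LNF), whose optimal cost is piecewise bilinear when costs and constraints both vary. Piecewise polynomial functions on polyhedral partitions do have exact representations by polynomials and maxima; see Lai and Lim [LaL25], and also [Exa26]. Our concern is to obtain polynomial size when there are exponentially many pieces. For quadratic arc costs there are further difficulties, because the pieces are rational functions and their boundaries are curved.

We prove two main results.

(a) Proposition 1 removes all tests from any program that computes a continuous function on a closed set and also decides membership in the set. The tests may be nonlinear, and the program may divide and take square roots. Five continuous operations suffice, and the size grows polynomially.

(b) Proposition 4 treats continuous functions that are piecewise homogeneous polynomials of fixed degree with integer coefficients. We assume that the boundaries are hyperplanes with integer coefficients of polynomial length, and that the function can be evaluated on integers in polynomial time. Then sums, differences, products, and maxima suffice. This covers (LNF), with $O((N+A)^3)$ multiplications.

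In degree one, (b) overlaps with [Vir26], and we claim no novelty for that case. Neither result gives a faster algorithm on an ordinary computer. Result (a) counts operations at unit cost, and its intermediate numbers may be doubly exponentially small. In (b), all numbers have polynomial length on integer data.

Both constructions work through the data one order of magnitude at a time, as do the methods of Tardos [Tar85] and Frank and Tardos [FrT87]. The decomposition of [FrT87] is used directly in (b). Each construction can fail in thin transition regions, and we remove the failures by taking a median of several copies. Medians have been used for this purpose in approximation theory [LSYZ21]. Exactness rests on two facts. An input with $n$ components gives rise to only $O(n)$ widely separated orders of magnitude. Moreover, the correction due at each of them can be computed from quantities that vanish when that order of magnitude does.

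Section 2 gives the generic construction and proves (a). Section 3 applies it to nonlinear network problems, and shows that its less familiar operations are needed. Section 4 proves (b) and applies it to (LNF).

## 2. BASIC OPERATIONS AND THE GENERIC CONSTRUCTION

A *program* with inputs $z=(z_1,\ldots,z_n)$ is a list of instructions. Each instruction applies an operation to inputs, to the constant 1, or to results of earlier instructions. The *size* of the program is the number of instructions.

**Definition 1:** A *decision program* uses the operations $u+v$, $u-v$, $uv$, $u/v$, $\sqrt{|u|}$, and $\operatorname{sgn}(u)\in\{-1,0,1\}$, with the convention $u/0=0$.

An algorithm with rational constants that runs in polynomial time in the real number model can be unrolled into a decision program of polynomial size [BCSS98]. This includes the strongly polynomial algorithms that use arithmetic operations and comparisons.

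**Definition 2:** A *branch-free program* uses the operations $u+v$, $u-v$, $uv$, $\sqrt{|u|}$, and the *parallel sum*

$$u\parallel v=\frac{|uv|}{|u|+|v|},\qquad 0\parallel 0=0.$$

The parallel sum is the resistance of two resistors in parallel. It is continuous at the origin, since it is at most $\min\{|u|,|v|\}$. Hence every instruction of a branch-free program computes a continuous function on all of $\mathbb R^n$. Such a program can form

$$|u|=\sqrt{u^2},\qquad \tfrac12=1\parallel1,\qquad \max\{u,v\}=\tfrac12(u+v+|u-v|).$$

By sorting with maxima and minima, it can also form the median of $r$ numbers with $O(r^2)$ instructions.

**Proposition 1:** Let $K\subset\mathbb R^n$ be closed, and let $f:K\to\mathbb R$ be continuous. Suppose that a decision program of size $T\ge n$ computes $f$ on $K$, and computes the indicator function of $K$ on $\mathbb R^n$. Then there is a branch-free program of size $O(n^3T^2+n^7T)$ that computes $f(z)$ exactly for every $z\in K$. It can be constructed from the decision program in polynomial time.

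Conversely, a branch-free program is a decision program, up to a constant factor in size. Thus the functions on $\mathbb R^n$ with polynomial branch-free programs are exactly the continuous functions with polynomial decision programs. The rest of this section proves Prop. 1.

### A Normal Form

We first postpone all divisions. Represent each result by a pair $(p,q)$ with value $p/q$ and $q>0$. Sums, differences, and products are formed as usual. The sign and the square root of $(p,q)$ are $(\operatorname{sgn}p,1)$ and $(\sqrt{|pq|},q)$. The quotient of $(p,q)$ by $(p',q')$ is

$$\big(pq'p',\; q\,[\,p'^2+1-(\operatorname{sgn}p')^2\,]\big).$$

We may therefore assume that there are no divisions, and that two results $\phi$ and $\psi$ satisfy $\psi>0$ and $f=\phi/\psi$ on $K$. We append the instruction $\operatorname{sgn}(\psi)$. For every sign instruction $\operatorname{sgn}(t)$, we also append instructions for its *residual* $(1-\operatorname{sgn}(t)^2)\,t$. The size grows by a constant factor, and we continue to denote it by $T$.

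A *decision vector* $\sigma$ assigns a number $\sigma_t\in\{-1,0,1\}$ to each sign instruction $\operatorname{sgn}(t)$. Let $v^\sigma(z)$ be the result of instruction $v$ when the sign instructions are replaced by these numbers. For fixed $\sigma$, this is a continuous semialgebraic function on $\mathbb R^n$. The *test values at $z$* are the numbers $t^\sigma(z)$, over all arguments $t$ of sign instructions and all decision vectors $\sigma$.

**Definition 3:** Let $\epsilon>0$ and $\delta\ge0$. The pair $(z,\sigma)$ is *$(\epsilon,\delta)$-consistent* if, for each sign instruction,

$$\sigma_t\ne0\ \Rightarrow\ \sigma_t\,t^\sigma(z)\ge\epsilon,\qquad\qquad \sigma_t=0\ \Rightarrow\ |t^\sigma(z)|\le\delta .$$

If $(z,\sigma)$ is $(\epsilon,0)$-consistent, induction along the program shows that $\sigma$ lists the true signs at $z$.

### Two Estimates

We use the following case of the quantifier elimination theorem ([BPR06], Th. 14.16). Suppose that a subset of $\mathbb R^{k+l}$ is a Boolean combination of sign conditions on $O(k+l)$ integer polynomials, with degrees at most 2 and coefficients bounded by an absolute constant. Then its projection on $\mathbb R^l$ is a Boolean combination of sign conditions on nonzero integer polynomials whose degrees and coefficient bit lengths are $2^{O(kl)}$.

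We apply this with one variable per instruction, in $O(n)$ copies of the program. Thus $k=O(nT)$ and $l\le n+1$. Fix an integer $D=2^{O(n^2T)}$ such that all the resulting polynomials have degree at most $D$ and coefficients of magnitude at most $2^D$. Fix also an integer $L=O(n^2T)$ such that

$$G:=2^L\ge(n+5)D .$$

The first lemma says that very small tests may be treated as ties.

**Lemma 1:** Let $z\in K$, $0<\epsilon\le\frac12$, and $\|z\|_\infty\le1/\epsilon$. If $(z,\sigma)$ is $(\epsilon,\epsilon^G)$-consistent, then

$$\sigma_\psi=1\quad\text{and}\quad\left|\frac{\phi^\sigma(z)}{\psi^\sigma(z)}-f(z)\right|\le\epsilon. \tag{1}$$

**Proof:** Fix $\sigma$. Call $(\epsilon,\delta)$ *violating* if some $z\in K$ with $\|z\|_\infty\le1/\epsilon$ is $(\epsilon,\delta)$-consistent with $\sigma$ and fails (1). Let $\delta^*(\epsilon)$ be the infimum of the violating $\delta$, or $\infty$ if there is none. A violating pair remains violating when $\epsilon$ decreases, so $\delta^*$ is nondecreasing.

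We claim that $\delta^*(\epsilon)>0$. Otherwise there are violating points $z^k$ with $\delta_k\to0$. Since $K$ is closed, a subsequence converges to some $z\in K$. The pair $(z,\sigma)$ is $(\epsilon,0)$-consistent. Hence $\sigma$ lists the true signs at $z$, so $\sigma_\psi=1$, $\psi^\sigma(z)\ge\epsilon$, and $\phi^\sigma(z)/\psi^\sigma(z)=f(z)$. By continuity, (1) eventually holds along the subsequence, a contradiction.

By quantifier elimination, the violating pairs are described by polynomials $\Pi(\epsilon,\delta)$ that obey our bounds. Let $k=\lceil1/\epsilon\rceil\le\epsilon^{-2}$. If $\delta^*(1/k)$ is finite, it is a boundary point of the set of violating $\delta$. It is therefore a positive root of some polynomial $k^D\Pi(1/k,\cdot)$ that is not identically zero. This polynomial has integer coefficients of magnitude at most $(D+1)2^Dk^D\le\epsilon^{-4D}$. Cauchy's bound on roots gives

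$$\delta^*(\epsilon)\ge\delta^*(1/k)\ge\frac1{1+\epsilon^{-4D}}>\epsilon^{5D}\ge\epsilon^G.$$

**Q.E.D.**

The second lemma limits the number of orders of magnitude among the exponentially many test values.

**Lemma 2:** At no point $z$ are there test values $t_0,\ldots,t_{n+1}$ with

$$0<|t_0|\le\tfrac12,\qquad 0<|t_i|\le|t_{i-1}|^G,\quad i=1,\ldots,n+1.$$

**Proof:** Suppose that there are. Fix the decision vectors involved, and regard $(t_1,\ldots,t_{n+1})$ as a semialgebraic map from $\mathbb R^n$ to $\mathbb R^{n+1}$. Its image has dimension at most $n$, and hence empty interior. Every point of the image is therefore a zero of one of the polynomials in its quantifier-free description. So $\Pi(t_1,\ldots,t_{n+1})=0$ for a nonzero integer polynomial $\Pi$ that obeys our bounds.

Order the exponent vectors occurring in $\Pi$ lexicographically, comparing the last coordinate first, and let $\alpha$ be the least. Let $\alpha'$ be another one, and let $i$ be the last coordinate where they differ. Then $\alpha'_i>\alpha_i$, and

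$$\frac{|t^{\alpha'}|}{|t^{\alpha}|}\le|t_i|\,|t_{i-1}|^{-D}\le|t_{i-1}|^{G-D}\le2^{D-G}.$$

There are at most $(D+1)^{n+1}\le2^{(n+1)D}$ monomials. The terms other than that of $\alpha$ thus have total magnitude at most $2^{(n+3)D-G}|t^\alpha|<|t^\alpha|$. They cannot cancel a nonzero integer multiple of $t^\alpha$. **Q.E.D.**

### Basic Operations

Given $\delta>0$, the *$\delta$-tolerant run* at $z$ executes the program with one change: $\operatorname{sgn}(t)$ returns 0 whenever $|t|\le\delta$. Its results are discontinuous in $z$. They can nevertheless be computed up to a common factor, which vanishes at the discontinuities.

**Lemma 3:** There is a branch-free program of size $O(T^2)$, with inputs $z,M,\delta$, that behaves as follows.

(a) Suppose that $0<\delta\le\min\{M,\frac14\}$, and that no test of the $\delta$-tolerant run satisfies $\delta/2<|t|<2\delta$. Then the program outputs a number $\lambda\ge\delta^{2^{T+2}}$, together with $\lambda v$ for every result $v$ of that run.

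(b) If $M=0$, all its outputs are zero.

**Proof:** We maintain $\lambda$ and the stored numbers $V_v=\lambda v$. We start with $\lambda=M$, storing $M$ for the constant 1 and $Mz_i$ for the inputs. The instructions are processed in order.

For $u\pm v$, store $V_u\pm V_v$. For $\sqrt{|u|}$, store $\sqrt{|\lambda V_u|}$. For $uv$, store $V_uV_v$, and multiply $\lambda$ and all older stored numbers by the current $\lambda$. For $\operatorname{sgn}(t)$, store

$$\lambda\big(\max\{0,V_t-\delta\lambda\}-\max\{0,-V_t-\delta\lambda\}\big),$$

and multiply $\lambda$ and all older stored numbers by $\gamma=\big||V_t|-\delta\lambda\big|$. The number just stored is $\lambda\gamma$ times the tolerant sign of $t$, so the invariant is preserved.

In case (a), $\gamma\ge\lambda\delta/2\ge\lambda\delta^2$. So if $\lambda\ge\delta^e$ before an instruction, then $\lambda\ge\delta^{2e+2}$ after it. Starting from $e=1$, we end with $e\le3\cdot2^T$. Part (b) is immediate. **Q.E.D.**

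The common factor can be divided out by continuous operations, provided that the quotient is small.

**Lemma 4:** For $Y=2^r$, there is a branch-free program $\operatorname{quot}_Y(u,w)$ of size $O(r+1)$ with $\operatorname{quot}_Y(0,0)=0$ and the following property. If for some $M\in(0,1]$ we have

$$w\ge M^Y,\qquad |u|\le Mw, \tag{2}$$

then $\operatorname{quot}_Y(u,w)=u/w$.

**Proof:** We treat the positive and negative parts of $u$ separately, so assume $u\ge0$. Put $S(u,w)=u-\big(u\parallel(w-u)\big)$. If $0\le u\le w$ and $w>0$, then $S(u,w)=u^2/w$. The replacement

$$(u,w)\ \leftarrow\ \big(\sqrt{S(u,w)},\ \sqrt w\,\big)$$

therefore preserves $u/w$. After $r$ replacements we have $w\ge M\ge u/w$, so that $\sqrt u\le w$. The program outputs $S(\sqrt u,w)=u/w$. On input $(0,0)$, all these numbers are zero. **Q.E.D.**

### The Generic Construction

The program has one copy for each $\kappa=1,\ldots,2(n+1)(n+2)+1$, and it outputs the median of their outputs. Copy $\kappa$ uses

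$$E=G^{5\kappa},\qquad Y=2^{T+3}E,\qquad W=(2+\|z\|_1)^Y.$$

Since $G$, $E$, and $Y$ are powers of 2, the corresponding powers and roots are obtained by repeated squaring and repeated square roots. The copy starts with

$$f_0=0,\qquad M_1=\frac1{2+\|z\|_1}=1-\big(1\parallel(1+\|z\|_1)\big).$$

It performs the following iteration for $j=1,\ldots,n+2$, and outputs $f_{n+2}$.

**Typical Iteration of the Generic Construction**

**Step 1:** Set $\delta=M_j^E$, and apply the program of Lemma 3 to $z,M_j,\delta$. Let $\lambda$ be its factor, and let $\Phi$ and $\Psi$ be its outputs for $\phi$ and $\psi$. Let $\Theta$ be the largest magnitude of its outputs for the residuals.

**Step 2:** Set $f_j=f_{j-1}+W\operatorname{quot}_Y(\Phi-f_{j-1}\Psi,\;W\Psi)$.

**Step 3:** Set $M_{j+1}=|\operatorname{quot}_Y(\Theta,\lambda)|^{1/G}$.

The number $M_{j+1}$ measures the largest test that was wrongly treated as a tie. It will bound the remaining error, and it sets the tolerance of the next iteration.

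**Proof of Proposition 1:** Fix $z\in K$. By a *scale* we mean either $M_1$, or a number $|t|^{1/G}$ where $t$ is a test value with $0<|t|\le\frac12$. Call $\kappa$ *good* if there is no scale $M$ and test value $t$ with

$$M^{2E}<|t|<M^{E/G}. \tag{3}$$

*Most copies are good.* For $0<|t|<1$, let $\ell(t)=\log_2\log_2(1/|t|)$. Then $|t'|\le|t|^G$ is equivalent to $\ell(t')\ge\ell(t)+L$. Consider the numbers $\ell(t)$ for the test values with $0<|t|\le\frac12$. Cover them greedily from the left by intervals of length $L$. By Lemma 2, $n+1$ intervals suffice. The numbers $\ell(M)$ for the scales then lie in $n+2$ such intervals.

If (3) holds, then $|t|\le\frac12$ and

$$\ell(t)-\ell(M)-1<5\kappa L<\ell(t)-\ell(M)+L.$$

For a given pair of intervals, this confines $5\kappa L$ to an interval of length $3L+1<5L$. At most $(n+1)(n+2)$ copies therefore fail to be good. It suffices to show that each good copy outputs $f(z)$.

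*The iterations of a good copy are correct.* We show by induction that $M_{j+1}$ is zero or a scale, that $M_{j+1}\le M_j$, and that

$$|f_j-f(z)|\le M_{j+1}. \tag{4}$$

If $M_j=0$, then $f_{j-1}=f(z)$ by induction. Lemmas 3(b) and 4 give $f_j=f_{j-1}$ and $M_{j+1}=0$.

Suppose that $M_j>0$. Let $\sigma$ be the decision vector of the $\delta$-tolerant run, and let $\tau_j$ be the largest magnitude of its residuals. Since $\kappa$ is good, every test of this run has magnitude at most $\delta^2$ or at least $\delta^{1/G}$. Hence Lemma 3(a) applies, $\tau_j\le\delta^2$, and $(z,\sigma)$ is $(\delta^{1/G},\tau_j)$-consistent.

Let $\epsilon=\tau_j^{1/G}$, so that $\epsilon\le\delta^{1/G}\le M_j\le M_1$. If $\tau_j>0$, then $\|z\|_\infty\le1/\epsilon$, and Lemma 1 gives (1). If $\tau_j=0$, then $\sigma$ lists the true signs, and (1) holds with $\epsilon=0$. In both cases $\sigma_\psi=1$, so $\psi^\sigma(z)>\delta$. It follows that

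$$\min\{\lambda,\Psi\}\ge\delta^{2^{T+3}}=M_j^Y.$$

It remains to check the second inequality in (2), with $M=M_j$. For Step 3, we have $\Theta/\lambda=\tau_j\le M_j$. For Step 2, we need $|\Phi/\Psi-f_{j-1}|\le WM_j$. If $j\ge2$, this follows from (1) and the induction hypothesis:

$$|\Phi/\Psi-f_{j-1}|\le\epsilon+M_j\le2M_j\le WM_j.$$

If $j=1$, note that the inputs are bounded by $1/M_1\ge2$, and that each instruction at most squares the current bound. Thus

$$|\Phi/\Psi|\le M_1^{-2^T}/\delta=M_1^{-2^T-E}\le M_1^{1-Y}=WM_1.$$

Lemma 4 now gives $f_j=\phi^\sigma(z)/\psi^\sigma(z)$ and $M_{j+1}=\epsilon$. Since $\tau_j$ is zero or the magnitude of a test value, the induction is complete.

*A good copy terminates exactly.* If $\tau_1,\ldots,\tau_{n+2}$ were all positive, we would have $\tau_1\le\frac12$ and

$$\tau_{j+1}\le M_{j+1}^{2E}=\tau_j^{2E/G}\le\tau_j^G,$$

contrary to Lemma 2. Hence $M_{n+3}=0$, and (4) gives $f_{n+2}=f(z)$.

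*Size.* There are $O(n^2)$ copies, each with $O(n)$ iterations. An iteration has $O(T^2+\log Y)=O(T^2+n^4T)$ instructions. Quantifier elimination enters only through the value of $L$, so the program can be written down in polynomial time. **Q.E.D.**

## 3. SPECIAL CASES OF THE GENERIC CONSTRUCTION

Proposition 1 requires a closed domain. When a datum $r$ must be strictly positive, we supply its reciprocal $\bar r$ as a further input, and impose the closed conditions $r\ge0$ and $r\bar r=1$.

**Proposition 2:** For any directed graph, the following quantities are computed exactly by branch-free programs of size polynomial in $N+A$.

(a) The flow vector that minimizes $\sum(r_{ij}x_{ij}^2+a_{ij}x_{ij})$ under the constraints of (LNF), for all feasible real data with $r_{ij}>0$. The inputs are $a,b,c,s,r$ and the reciprocals $1/r_{ij}$.

(b) The minimum of $\sum_C a_{ij}/\sum_C r_{ij}$ over the directed cycles $C$, for all real $a_{ij}$ and $r_{ij}>0$, provided that the graph has a directed cycle. The inputs are $a,r$ and the reciprocals $1/r_{ij}$.

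**Proof:** (a) The feasible data form a closed set, and feasibility is decided by a strongly polynomial maximum flow computation. Végh [Veg16] finds the optimal flow in strongly polynomial time, using arithmetic operations and comparisons. By Hoffman's bound [Hof52], the feasible polytope varies continuously with $(b,c,s)$ as long as it is nonempty. The objective is jointly continuous in the flow and the data, and its minimizer is unique. The minimizer is therefore continuous in the data. Apply Prop. 1 to each arc flow.

(b) The quantity is a minimum of finitely many continuous functions, and Megiddo [Meg79] computes it in strongly polynomial time. **Q.E.D.**

### The Need for Square Roots and Parallel Sums

Square roots cannot be omitted from Prop. 1, even when the given program has none, because the other four operations are locally Lipschitz. Consider the function equal to $\min\{v,\max\{0,u/v\}\}$ for $v>0$, and to 0 for $v\le0$. It is continuous. It is not Lipschitz near the origin, since it takes the value $v$ at $(v^2,v)$ and the value 0 at $(0,v)$.

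Some form of division is already needed for quadratic flows.

**Proposition 3:** Consider two nodes with supplies $1$ and $-1$, joined by parallel arcs $i=0,\ldots,A-1$ from the first node to the second. Arc $i$ has cost $2^{A-i}x_i^2$ and flow range $[0,c_i]$. Suppose that a program computes the optimal $x_0$ for all feasible $c$, using rational constants and only sums, differences, products, maxima, and square roots. Then its constants have total bit length $2^{\Omega(A)}$.

**Proof:** Let $\Delta$ be the product of the denominators of the constants. On integer inputs, every result is integral over the ring $\mathbb Z[1/\Delta]$, so every rational result belongs to this ring.

Let $q<2^A$ be an odd prime, and let the $c_i$ be its binary digits. The optimal flow is $x_i=2^ic_i/q$, so $x_0=1/q$. Hence $q$ divides $\Delta$. There are $2^{\Omega(A)}$ such primes. **Q.E.D.**

## 4. A PROGRAM FOR THE LINEAR MINIMUM COST FLOW PROBLEM

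We now show that (LNF) needs neither square roots nor parallel sums. Call a program *piecewise linear* if it uses only sums, differences, and maxima.

For an integer $\beta\ge0$, let $H_\beta$ be the set of nonzero $h\in\mathbb Z^n$ with $\|h\|_1\le2^\beta$. The *cells of order $\beta$* are the open convex cones into which the hyperplanes $h\cdot z=0$, $h\in H_\beta$, divide $\mathbb R^n$.

**Proposition 4:** Fix $d\ge1$. Consider a family of continuous functions $F:\mathbb R^n\to\mathbb R$, each specified by a description $I$. Assume the following.

(1) On each cell of order $\beta$, $F$ agrees with a homogeneous polynomial of degree $d$ with integer coefficients. Here $n$ and $\beta$ are bounded by a polynomial in the length of $I$.

(2) Given $I$ and $z\in\mathbb Z^n$, the value $F(z)$ can be computed in polynomial time.

Then one can construct, in time polynomial in the length of $I$, a piecewise linear program with outputs $\eta_{\kappa\alpha}(z)$ such that for all $z\in\mathbb R^n$,

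$$F(z)=\operatorname*{median}_{\kappa=1,\ldots,2n^2+1}\ \sum_{|\alpha|=d-1}z^\alpha\,\eta_{\kappa\alpha}(z). \tag{5}$$

The sum extends over the monomials $z^\alpha$ of degree $d-1$.

Assumption (2) is also necessary for the conclusion, since (5) can be evaluated on integers in polynomial time.

### Basic Operations

A binary string is *coded at scale $M\ge0$* if its zeros and ones are represented by the numbers 0 and $M$. An integer is coded as the difference of two nonnegative binary numbers. A piecewise linear program can perform the following operations with polynomially many instructions.

(C1) *Run a polynomial time computation on a coded string.* Convert the computation to a Boolean circuit, and use $\min\{u,v\}$, $\max\{u,v\}$, and $M-u$ for its gates.

(C2) *Pass to a scale $M'\in[0,M]$.* Replace each coded bit $u$ by $\min\{u,M'\}$.

(C3) *Multiply a coded integer by a real $y$ with $|y|\le2^rM$, where $r$ is polynomially bounded.* For a coded bit $u$, the number $\max\{-2^ru,\min\{y,2^ru\}\}$ is $y$ times that bit. Combine these numbers by doubling and adding.

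At scale 0, all coded bits and all products formed in (C3) are zero.

We use two published facts. The first is simultaneous approximation ([LLL82], Prop. 1.39). Given $\rho\in\mathbb Q^n$ and a rational $\epsilon\in(0,1)$, one can find in polynomial time an integer $q$ and a vector $v\in\mathbb Z^n$ with

$$1\le q\le2^{n(n+1)/4}\epsilon^{-n},\qquad\|q\rho-v\|_\infty\le\epsilon. \tag{6}$$

The second concerns linearly independent integer vectors $v_1,\ldots,v_j$. The Hermite normal form algorithm [KaB79] finds in polynomial time a unimodular matrix $U$ that maps their span onto $\mathbb R^j\times\{0\}$. Then $U^{-1}\operatorname{diag}(I_j,0)\,U$ is an *integer* matrix that projects $\mathbb R^n$ onto that span.

The next lemma takes the place of Lemma 2. Given $z$, call a real number a *$\Lambda$-value* if it equals $h\cdot z$ for some $h\in\mathbb Z^n$ with $\|h\|_1\le\Lambda$.

**Lemma 5:** Let $\Lambda\ge1$ and $B>2n^2\Lambda^{2n}$. For each $z$, there are at most $n^2$ integers $\kappa$ for which some positive $\Lambda$-values $t,M$ satisfy $M<B^\kappa t<2M$.

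**Proof:** Choose integer vectors $h_1,\ldots,h_n$ with $\|h_i\|_1\le\Lambda$ successively, so that $h_i$ minimizes $\mu_i=|h_i\cdot z|$ outside the span of its predecessors. Then $\mu_1\le\cdots\le\mu_n$.

Let $h\ne0$ be an integer vector with $\|h\|_1\le\Lambda$, and let $i$ be the first index with $h\in\operatorname{span}(h_1,\ldots,h_i)$. By the choice of $h_i$, we have $|h\cdot z|\ge\mu_i$. By Cramer's rule, the coefficients of $h$ in terms of $h_1,\ldots,h_i$ have magnitude at most $\Lambda^n$. Hence $|h\cdot z|\le C\mu_i$, where $C=n\Lambda^n$.

Every positive $\Lambda$-value thus lies in an interval $[\mu_i,C\mu_i]$ with $\mu_i>0$. Once the intervals containing $t$ and $M$ are given, $B^\kappa$ is confined to an interval whose endpoints have ratio $2C^2<B$. Each pair of intervals therefore accounts for at most one $\kappa$. **Q.E.D.**

### The Construction

Define

$$Q=2^{n^2+n(\beta+2)},\qquad R=2^{\beta+1}Q,\qquad 2^\nu=2^{\beta+3}Q,\qquad\Lambda=2^{\nu+1}(2Q)^n,$$

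and let $B$ be the least power of 2 exceeding $2n^2\Lambda^{2n}$. All these numbers have polynomial bit length.

Given linearly independent integer vectors $v_1,\ldots,v_j$ with $\|v_i\|_\infty\le Q$, we define several objects, each computable in polynomial time.

Let $V_j$ be their span, and let $\pi_j$ be the integer projection onto $V_j$ described above. With $e_1,\ldots,e_n$ the unit vectors, let

$$\xi_j=\sum_{i=1}^jR^{\,n+j-i}v_i+\sum_{l=1}^nR^{\,n-l}e_l.$$

For $h\in H_\beta$, the integers $h\cdot v_1,\ldots,h\cdot v_j,h\cdot e_1,\ldots,h\cdot e_n$ have magnitude at most $R/2$, and they are not all zero. So $h\cdot\xi_j$ is a nonzero integer with the sign of the first nonzero one among them. Thus $\xi_j$ lies in a cell $C_j$.

Let $P_j$ be the polynomial that agrees with $F$ on $C_j$. It is found by interpolation from the values of $F$ at the points

$$(d\,2^\beta+1)\,\xi_j+\omega,\qquad\omega\in\mathbb Z^n_{\ge0},\quad\|\omega\|_1\le d,$$

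all of which lie in $C_j$. We put $V_0=\{0\}$, $\pi_0=0$, and $P_0=0$.

Finally, let $D_j=P_j-P_{j-1}$, $w=\pi_{j-1}z$, and $y=z-w$. To each monomial of $D_j$, apply the identity

$$z_{l_1}\cdots z_{l_d}-w_{l_1}\cdots w_{l_d}=\sum_{i=1}^d w_{l_1}\cdots w_{l_{i-1}}\;y_{l_i}\;z_{l_{i+1}}\cdots z_{l_d}.$$

Substituting $w=\pi_{j-1}z$ on the right, we obtain integer vectors $k_{j\alpha}$ such that, identically in $z$,

$$D_j(z)-D_j(\pi_{j-1}z)=\sum_{|\alpha|=d-1}z^\alpha\;k_{j\alpha}\cdot(z-\pi_{j-1}z). \tag{7}$$

Copy $\kappa$ of the program starts with $u^1=y^1=z$ and $\eta_{\kappa\alpha}=0$. It performs the following iteration for $j=1,\ldots,n$.

**Typical Iteration of the Piecewise Linear Program**

**Step 1:** Set $M_j=\|u^j\|_\infty$. For each coordinate $l$, start from $t_0=u^j_l$, and for $i=1,\ldots,\nu$ compute

$$\theta_i=\min\{M_j,\max\{0,B^\kappa t_{i-1}-M_j\}\},\qquad t_i=2t_{i-1}-2\theta_i+M_j.$$

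Regard the $\theta_i$ as bits coded at scale $M_j$. They specify $\rho_l=\sum_{i=1}^{\nu}\pm2^{-i}$, where the $i$th sign is $+$ if the $i$th bit is 1.

**Step 2:** Bring $v_1,\ldots,v_{j-1}$ to scale $M_j$ by (C2). By (C1), compute $q_j,v_j$ that satisfy (6) with $\epsilon=2^{-\beta-2}$. Then compute $I-\pi_j$ and the vectors $k_{j\alpha}$.

**Step 3:** By (C3), set

$$\eta_{\kappa\alpha}:=\eta_{\kappa\alpha}+k_{j\alpha}\cdot y^j,\qquad u^{j+1}=q_ju^j-M_jv_j,\qquad y^{j+1}=(I-\pi_j)y^j.$$

The vectors $u^j$ and $v_j$ form the decomposition of [FrT87]. The vectors $y^j$ allow us to avoid dividing by the $q_j$.

**Proof of Proposition 4:** If $z=0$, both sides of (5) vanish, so fix $z\ne0$. By Lemma 5, a majority of the copies have no positive $\Lambda$-values $t,M$ with $M<B^\kappa t<2M$. We show that in any such copy, the sum in (5) equals $F(z)$.

*The steps are executed correctly.* We use induction on $j$, as long as $M_j>0$. The entries of $u^j$, and $M_j$ itself, are $(2Q)^{j-1}$-values. In Step 1, it follows successively that each $t_{i-1}$ is a $\Lambda$-value and that $\theta_i\in\{0,M_j\}$.

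If $\theta_i=M_j$, then $t_{i-1}>0$. If $\theta_i=0$, then $t_{i-1}\le B^{-\kappa}M_j$. Induction on $i$ now gives

$$-M_j\le t_i\le(1+2^iB^{-\kappa})M_j\le2M_j.$$

Since $t_\nu=2^\nu(u^j_l-M_j\rho_l)$, we obtain $\|u^j/M_j-\rho\|_\infty\le2^{1-\nu}$. Together with (6) and $q_j\le Q$, this yields

$$\|q_ju^j/M_j-v_j\|_\infty\le2^{-\beta-1}. \tag{8}$$

In particular, $\|v_j\|_\infty\le Q$ and $M_{j+1}\le M_j$. The latter justifies the next use of (C2).

If $u^j_l/M_j\in\{-1,0,1\}$, the $l$th entry in (8) is an integer of magnitude less than 1, so it is zero. Thus $v_j$ is supported within the support of $u^j$, and the support of $u^{j+1}$ is strictly smaller than that of $u^j$. Moreover, $v_j$ is nonzero in a coordinate where $u^{j+1}$ and all later $v_i$ vanish. Hence the $v_i$ are linearly independent.

Since $z-y^j\in V_{j-1}\subset V_j$, we have $y^{j+1}=z-\pi_jz$. The recursion for $u^j$ also gives

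$$q_1\cdots q_j\,z-u^{j+1}\in V_j. \tag{9}$$

It follows that $y^{j+1}=(I-\pi_j)u^{j+1}/(q_1\cdots q_j)$. Therefore $\|y^{j+1}\|_\infty\le2^rM_{j+1}$, for a polynomially bounded $r$ that does not depend on $z$. This justifies the next use of (C3), and completes the induction.

Let $J$ be the last index with $M_J>0$. Since the supports shrink, $J\le n$. By (9), $z\in V_J$. The iterations after $J$ work at scale 0, and contribute nothing.

*We have $F(z)=P_J(z)$.* Let $h\in H_\beta$. If $h\cdot v_i=0$ for all $i\le J$, then $h\cdot z=0$. Otherwise, let $i$ be the first index with $h\cdot v_i\ne0$. By (9), $h\cdot u^i$ is a positive multiple of $h\cdot z$. By (8),

$$|q_i\,h\cdot u^i/M_i-h\cdot v_i|\le\tfrac12.$$

So $h\cdot z$ has the sign of $h\cdot v_i$, which is the sign of $h\cdot\xi_J$. Hence $z$ lies in the closure of $C_J$, and the claim follows from the continuity of $F$.

*The polynomial $D_j$ vanishes on $V_{j-1}$.* This is clear for $j=1$. For $j>1$, consider a point $w=\sum_{i<j}\tau_iv_i$ whose coefficients are positive and satisfy $\tau_i\ge R\tau_{i+1}$. For $h\in H_\beta$, the number $h\cdot w$ is either zero or has the sign of the first nonzero $h\cdot v_i$ with $i<j$. So $w$ lies in the closures of both $C_{j-1}$ and $C_j$, and

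$$P_{j-1}(w)=F(w)=P_j(w).$$

These points form a set with nonempty interior in $V_{j-1}$, which proves the claim.

We now sum (7) over $j\le J$, using $D_j(\pi_{j-1}z)=0$ and $y^j=z-\pi_{j-1}z$. The result is

$$\sum_{|\alpha|=d-1}z^\alpha\eta_{\kappa\alpha}(z)=\sum_{j=1}^J\big(P_j(z)-P_{j-1}(z)\big)=P_J(z)=F(z).$$

**Q.E.D.**

### Application to Problem (LNF)

**Proposition 5:** Given a directed graph, one can construct in time polynomial in $N+A$ a program that outputs the optimal cost of (LNF) for all real $a,b,c,s$ for which the problem is feasible. The program uses only sums, differences, products, and maxima. It has $O((N+A)^3)$ multiplications, none of which depends on the result of another.

**Proof:** For arbitrary real $z=(a,b,w,s,\gamma)$, of dimension $n=3A+N+1$, define

$$F(z)=\min\Big\{\sum_{(i,j)\in\mathcal A}a_{ij}x_{ij}+|\gamma|\sum_{i\in\mathcal N}|g_i|\ \Big|\ b_{ij}\le x_{ij}\le b_{ij}+|w_{ij}|\Big\}.$$

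The substitution $x_{ij}=b_{ij}+|w_{ij}|t_{ij}$ expresses $F$ as the minimum of a continuous function over a fixed cube. Hence $F$ is continuous.

The minimization is itself a minimum cost flow problem. Add a node with supply $-\sum_is_i$, and join it to every other node, in both directions, by arcs with cost $|\gamma|$ and flow range $[0,\infty)$. On integer data, the infinite bounds can be replaced by $\|s\|_1+\|b\|_1+\|w\|_1$. The scaled auction algorithm then solves the problem in polynomial time ([BeC91], Prop. 6). This verifies assumption (2) of Prop. 4.

To verify assumption (1), take $\beta=\lceil\log_2(n+1)\rceil$, fix a cell, and choose an optimal spanning tree basis at one of its points. The signs of $\gamma$ and of the $w_{ij}$ are constant on the cell. Primal feasibility of the basis consists of sign conditions on linear forms in $(b,w,s)$ with coefficients in $\{-1,0,1\}$. Dual feasibility consists of sign conditions on costs of cycles. These have coefficients in $\{-1,0,1\}$ on $a$, and a coefficient of magnitude at most 2 on $\gamma$.

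All these signs are constant on the cell, so the basis is optimal throughout it. Its cost is a sum of products of integer linear forms. Thus Prop. 4 applies with $d=2$, and (5) has $n(2n^2+1)$ multiplications.

Finally, suppose that (LNF) is feasible, and set $w=c-b$ and $\gamma=\|a\|_1$. Clearly $F(z)$ is at most the optimal cost. Shortest path lengths in the residual graph of an optimal flow give an optimal price vector $p$ with $|p_i|\le\gamma$. For every $x$ within the flow bounds,

$$\sum a_{ij}x_{ij}+\gamma\sum|g_i|\ \ge\ \sum a_{ij}x_{ij}+\sum p_ig_i.$$

The right side is the Lagrangian function at $(x,p)$, which is at least the optimal cost by duality. Hence $F(z)$ equals the optimal cost. **Q.E.D.**

When $b\le c$, the program for $F$ also detects infeasibility. With $a=0$, $w=c-b$, and $\gamma=1$, it returns the least possible value of $\sum_i|g_i|$.

The piecewise linear factors in (5) depend on the costs and the constraint data together. This cannot be avoided by writing the optimal cost as $\sum_{i=1}^r\phi_i(a)\psi_i(b,c,s)$, even with arbitrary functions $\phi_i,\psi_i$. To see this, send one unit of flow over $k+1$ parallel arcs, one of which has cost 0 and range $[0,1]$. Among the other arcs, give cost $-1$ to those in a set $S$ and capacity 1 to those in a set $S'$. Let all remaining costs and bounds be 0.

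The optimal cost is $-1$ if $S$ meets $S'$, and 0 otherwise. As a matrix indexed by $(S,S')$, it differs by a matrix of rank one from the disjointness matrix, which is a nonsingular Kronecker power. Hence $r\ge2^k-1$.
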